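# SINGULAR SETS OF LIPSCHITZ QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function is quasidifferentiable (q.d.) if its directional derivative at each point is a difference of two sublinear functions [2]. Truong Xuan Duc Ha [7] put a norm on such differences. Ha proved that the q.d. functions on a convex compact set $\Omega\subset\mathbb R^n$ whose derivatives are bounded in this norm form a Banach space $qC^{(1)}_\Omega$.

We ask at which interior points of $\Omega$ a member of this space can fail to be differentiable. The sets that occur are exactly the $F_\sigma$ subsets of $\operatorname{int}\Omega$ covered by countably many rotated graphs of functions of the same class in $n-1$ variables. We prove this for singularities of every dimension. We also prove it for two wider classes: the Lipschitz q.d. functions and the Lipschitz directionally differentiable functions. Such a description was known for convex functions. For our three classes we know only of earlier necessary conditions (see Remark 3.1).

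Section 1 gives the definitions and three lemmas on differences of sublinear functions.

In Section 2 we pass surfaces through the singular points, using two constructions which commute with directional differentiation at these points.

Section 3 shows that both constructions preserve differences of sublinear functions, and deduces the main theorem.

Section 4 compares the three classes. They have the same sets of non-differentiability if and only if $n\le 2$.

## 1. D.C.H. FUNCTIONS AND Q.D. SURFACES

All vector variables range over finite-dimensional Euclidean spaces, with norm $|\cdot|$. By $G$ we denote a nonempty open convex subset of $\mathbb R^n$, and
$$f'(z,u)=\lim_{\lambda\downarrow0}\frac{f(z+\lambda u)-f(z)}{\lambda}.$$

**DEFINITION 1.1** [7]. *A function $h$ is d.c.h. if $h=p-q$ with finite sublinear $p,q$. Its norm is*
$$\|h\|=\inf_{h=p-q}\Big\{\max_{|u|=1}|p(u)|+\max_{|u|=1}|q(u)|\Big\}.$$

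One can choose $p,q$ so that their Lipschitz constants add up to at most $\|h\|+1$. A map is d.c.h. if its coordinates are, and its norm is the sum of their norms. A quantity is *bounded in terms of* certain numbers if it has a bound depending only on upper bounds for these numbers and on the dimensions.

**DEFINITION 1.2.** *$D(G)$ is the class of Lipschitz functions on $G$ that are directionally differentiable at every point. $Q(G)$ consists of those $f\in D(G)$ for which every $f'(z,\cdot)$ is d.c.h. The class $qC(G)$ consists of those $f\in Q(G)$ for which*
$$\sup_{z\in G}\|f'(z,\cdot)\|<\infty. \tag{1.1}$$

The letter $\mathcal X$ will stand for any one of $D$, $Q$, $qC$.

**DEFINITION 1.3.** *An $\mathcal X$-surface of dimension $k<n$ is a set $\{x+\varphi(x):x\in X\}$, where $X\subset\mathbb R^n$ is a $k$-dimensional subspace and the coordinates of $\varphi:X\to X^\perp$ belong to $\mathcal X(X)$. Its tangent cone at $x+\varphi(x)$ is the graph of $\varphi'(x,\cdot)$.*

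For a positively homogeneous function $h$ put
$$V(h)=\{v:\ h(u+v)=h(u)+h(v)\ \text{ for all }u\}.$$
This is a linear subspace, and $h(v)+h(-v)=0$ on it.

**DEFINITION 1.4.** *For $f\in D(G)$ and $0\le k<n$, the $k$-th singular set of $f$ is*
$$\Sigma_k(f)=\{z\in G:\ \dim V(f'(z,\cdot))\le k\}.$$

Since $f$ is Lipschitz, $f(z+u)=f(z)+f'(z,u)+o(|u|)$. Hence $\Sigma_{n-1}(f)$ is the set of points where $f$ is not differentiable. For convex $f$, the set $\Sigma_k(f)$ consists of the points where the subdifferential has dimension at least $n-k$.

**LEMMA 1.1.** 1) *A composition of two d.c.h. maps is d.c.h., with norm bounded in terms of their norms.*

2) *Let $K$ be a closed cone. A positively homogeneous $C^2$ function on an open cone containing $K\setminus\{0\}$ agrees on $K\setminus\{0\}$ with a d.c.h. function.*

3) *Let $\|h_\tau\|\le M$ for $\tau\in\mathbb R^m$, let $h_\tau(u)$ be continuous in $\tau$, and let $\mu$ be a finite signed measure. Then $\int h_\tau\,d\mu(\tau)$ is d.c.h., with norm at most $M|\mu|(\mathbb R^m)$.*

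*Proof.* 1) Let $F$ have coordinates $F_i=p_i-q_i$, and let $p$ be sublinear and $L$-Lipschitz. Then
$$p\circ F+L\sum_i(p_i+q_i)=\max_{\xi\in\partial p(0)}\sum_i\big((L+\xi_i)p_i+(L-\xi_i)q_i\big)$$
is sublinear. Apply this to the sublinear parts of the outer map.

2) After multiplication by a cut-off homogeneous of degree $0$, the function is $C^2$ off the origin. Its Hessian at $u$ annihilates $u$ and is $O(1/|u|)$. Adding a large multiple of $|u|$ therefore makes it convex.

3) Approximate $\mu$ by finitely supported measures of no greater total variation. By the Arzelà–Ascoli theorem, closed balls of the norm $\|\cdot\|$ are closed under pointwise limits. ∎

The next lemma allows us to integrate a nonlinear function of a partial derivative.

**LEMMA 1.2.** *Let $H$ be d.c.h. on $X\times\mathbb R$, and let $\Theta\in C^2(\mathbb R)$ satisfy $|\Theta|,|\Theta'|,|\Theta''|\le A$. Suppose that, for some $K>0$ and every $v\in X$, we have $\Theta(\partial_rH(v,r))=0$ for almost all $r>K|v|$. Then*
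$$J(v)=\int_0^\infty\Theta(\partial_rH(v,r))\,dr$$
*is d.c.h., with norm bounded in terms of $A$, $K$, $\|H\|$.*

*Proof.* Write $H=p-q$ so that $w=p+q$ is $M$-Lipschitz, $M=\|H\|+1$. Denoting partial derivatives by subscripts, put
$$I(v)=\int_0^K\Theta(H_r)\,dr,\qquad U(v)=A(M+1)\big(w(v,0)+w(v,K)\big)-\frac A2\int_0^K w_r^2\,dr .$$
We claim that $U+I$ and $U-I$ are convex. Homogeneity plays no part in this claim. When $p,q$ are mollified, their $r$-derivatives converge boundedly and almost everywhere on each line $v=\mathrm{const}$. So we may suppose $p,q$ smooth and convex.

Fix $e\in X$ and let $d(H)=H_{ee}H_{rr}-H_{er}^2$. Differentiating twice and integrating by parts, we get
$$I_{ee}=\big[\Theta'(H_r)H_{ee}\big]_{r=0}^{r=K}-\int_0^K\Theta''(H_r)\,d(H)\,dr .$$
The same formula, with $w$ in place of $H$ and $-t^2/2$ in place of $\Theta(t)$, gives
$$U_{ee}\ge A\big(w_{ee}(v,0)+w_{ee}(v,K)\big)+A\int_0^K d(w)\,dr .$$
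The $2\times2$ Hessians $B$ of $H$ and $W$ of $w$ in the directions $e,r$ satisfy $-W\le B\le W$. Hence $|H_{ee}|\le w_{ee}$. Also $|\det B|\le\det W$. Indeed, for $W>0$ the eigenvalues of $W^{-1/2}BW^{-1/2}$ lie in $[-1,1]$, and the general case follows by continuity. Thus $|I_{ee}|\le U_{ee}$, which proves the claim.

Return to the original $p,q$. The function $J$ is positively homogeneous and equals $I$ on the unit ball. On this ball the convex functions $U\pm J$ are bounded in terms of $A,K,M$. Their directional derivatives at the origin, $U'(0,\cdot)\pm J$, are therefore sublinear and bounded on the unit sphere in the same terms. Half their difference is $J$. ∎

**DEFINITION 1.5.** *A locator on $X\times Y$ is a Lipschitz function $\Delta\ge0$ such that*
$$|y-y'|\le\Delta(x,y)+\Delta(x,y')\qquad(x\in X;\ y,y'\in Y).\tag{1.2}$$

By (1.2), $\Delta(x,\cdot)$ attains its minimum $\rho=\rho(x)$ and has at most one zero. If $y^*$ is a minimizer and $\Lambda\ge1$ is a Lipschitz constant of $\Delta$, then
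$$\tfrac13(\rho+|y-y^*|)\le\Delta(x,y)\le\Lambda(\rho+|y-y^*|).\tag{1.3}$$

**LEMMA 1.3.** *If a locator $\Delta$ is d.c.h., there is a d.c.h. map $c:X\to Y$ with*
$$\|c\|\le C,\qquad \Delta(x,c(x))\le C\rho(x),$$
*where $C$ is bounded in terms of $\|\Delta\|$. In particular, if $\rho\equiv0$, then $c(x)$ is the zero of $\Delta(x,\cdot)$.*

*Proof.* Write $\Delta=p-q$ with $p,q$ sublinear and $M$-Lipschitz, $M=\|\Delta\|+1$. For $\theta\in Y$, the function
$$p_\theta(x)=\inf_y\big(p(x,y)-\langle\theta,y\rangle\big)$$
is either identically $-\infty$, or sublinear and $M$-Lipschitz. Take an orthonormal basis $e_1,\dots,e_m$ of $Y$ and a finite $\frac12$-net of the ball $|\theta|\le M$. Let $T$ consist of those $\theta$ in the net for which $p_\theta$ and all $p_{\theta+e_i/2}$ are finite. For $\theta\in T$ define the d.c.h. map
$$\gamma_\theta=2\sum_i(p_\theta-p_{\theta+e_i/2})\,e_i .$$

Fix $x$, a minimizer $y^*$ of $\Delta(x,\cdot)$, and a subgradient $\xi$ of $q(x,\cdot)$ at $y^*$. By (1.2),
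$$p(x,y)-p(x,y^*)\ge|y-y^*|-2\rho+\langle\xi,y-y^*\rangle .$$
Consequently
$$0\le p(x,y^*)-\langle\theta,y^*\rangle-p_\theta(x)\le2\rho\qquad\text{whenever }|\theta-\xi|\le1 .$$
A point $\theta_0$ of the net with $|\theta_0-\xi|\le\frac12$ thus belongs to $T$, and $|\gamma_{\theta_0}(x)-y^*|\le4\sqrt m\,\rho$.

Define the coordinates of $c$ by
$$c_i(x)=\max_{\theta\in T}\big(\langle\gamma_\theta(x),e_i\rangle-\Delta(x,\gamma_\theta(x))\big).$$
By (1.2), each term is at most $y_i^*+\rho$. The term with $\theta=\theta_0$ is at least $y_i^*-C\rho$. So $|c(x)-y^*|\le C\rho$, with a larger $C$. It remains to use (1.3) and Lemma 1.1. ∎

*Remark 1.1.* Lemma 1.1 is standard, and its first part is a homogeneous form of Hartman's composition theorem [3]. The use of differences of partial conjugates, as in $\gamma_\theta$, comes from the proof of Zajíček's theorem on convex functions [9]. For $\rho\equiv0$, Lemma 1.3 is a variant of the d.c. implicit function theorem of Veselý and Zajíček [8].

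## 2. SURFACES THROUGH SINGULAR POINTS

Nothing is assumed about the way a representation $f'(z,\cdot)=p_z-q_z$ depends on $z$. Our surfaces will therefore be built from the values of $f$, without using these representations.

When a positively homogeneous function $h$ has been fixed, we write
$$R_g(z,u)=g(z+u)-g(z)-h(u).$$

**LEMMA 2.1.** *Let $h$ be Lipschitz and positively homogeneous on $\mathbb R^n$, and let $Y\ne\{0\}$ be a subspace with $Y\cap V(h)=\{0\}$. There is $\eta\in(0,1]$ with the following property. If $g:\mathbb R^n\to\mathbb R$, $y\in Y$, and*
$$|R_g(z,u)|\le\eta|u|+a,\qquad|R_g(z+y,u)|\le\eta|u|+a'\qquad\text{for all }u,$$
*then $\eta|y|\le a+a'$.*

*Proof.* By compactness of the unit sphere of $Y$, there are $\kappa,A>0$ such that each $y\in Y$ admits a vector $u$ with $|u|\le A|y|$ and $|h(u+y)-h(u)-h(y)|\ge\kappa|y|$. Now
$$h(u+y)-h(u)-h(y)=R_g(z+y,u)+R_g(z,y)-R_g(z,u+y).$$
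Hence $\kappa|y|\le(2A+2)\eta|y|+2(a+a')$. Take $\eta=\min\{1,\kappa/(2A+4)\}$. ∎

We call such a triple $(h,Y,\eta)$ a *model*. A point $z$ is a *centre* of $g$ for this model if
$$|R_g(z,u)|\le\varepsilon|u|\quad\text{for all }u\in\mathbb R^n,\qquad\text{where }\varepsilon=\eta/24 .$$

**THEOREM 2.1.** *Let $f\in D(G)$ and $0\le k<n$. Then $\Sigma_k(f)$ is a countable union of compact sets $P$ of the following kind. There are a model with $\dim Y=n-k$ and a Lipschitz function $g$ on $\mathbb R^n$ such that $g=f$ near $P$ and every point of $P$ is a centre of $g$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $f$. Include each $h=f'(z,\cdot)$, $z\in\Sigma_k(f)$, in a model with $\dim Y=n-k$. In the separable space of continuous functions on the unit sphere, take the open ball about $h$ of radius $\varepsilon/4$. Countably many of these balls cover all the functions $h$.

For each of the corresponding models and each $\delta=1,\frac12,\frac13,\dots$, consider the closed set
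$$\{z:\ \operatorname{dist}(z,\mathbb R^n\setminus G)\ge2\delta,\quad|R_f(z,u)|\le\varepsilon|u|/4\ \text{ for }|u|\le\delta\}.\tag{2.1}$$
These sets cover $\Sigma_k(f)$. They are also contained in it. Indeed, let $z$ belong to (2.1) and let $y\in Y\cap V(f'(z,\cdot))$. Lemma 2.1, applied to the function $f'(z,\cdot)$ at the points $0$ and $y$ with $a=a'=0$, gives $y=0$.

Write (2.1) as a countable union of compact sets $P$ of diameter at most $\varepsilon\delta/(16L)$. Choose $z_0\in P$ and a Lipschitz function $0\le\zeta\le1$ that equals $1$ on $B(z_0,\delta/2)$ and $0$ outside $B(z_0,\delta)$. Put
$$g(z)=f(z_0)+h(z-z_0)+\zeta(z)R_f(z_0,z-z_0).$$
This function is Lipschitz on $\mathbb R^n$ and equals $f$ on $B(z_0,\delta/2)$.

Let $z\in P$. If $z+u\in B(z_0,\delta/2)$, then $|R_g(z,u)|\le\varepsilon|u|/4$ by (2.1). Otherwise $|u|\ge\delta/4\ge|z-z_0|$, and
$$|R_g(z,u)|\le\tfrac\varepsilon4|z+u-z_0|+2L|z-z_0|\le\varepsilon|u| .$$
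So $z$ is a centre. ∎

Our first construction measures the scale above which $g$, seen from a given point, resembles $h$. Fix a model and a Lipschitz constant $L\ge1$ of $h$. Put $X=Y^\perp$ and $\beta=\eta/4$, and identify $\mathbb R^n$ with $X\times Y$. Choose:

- a finite $\beta/(2L)$-net $\mathcal E$ of the unit sphere;
- an integer $N$ with $2L\cdot2^{-N}\le\beta$;
- a smooth function $0\le\vartheta\le1$ that equals $0$ on $[-\beta,\beta]$ and $1$ outside $(-2\beta,2\beta)$.

For an $L$-Lipschitz function $g$ having a centre $z_0$, and for $t\ge0$, set
$$\sigma_e(z,r)=\frac{g(z+2re)-g(z+re)}r-h(e),\qquad J_g(z,t)=\sum_{e\in\mathcal E}\int_t^\infty\vartheta(\sigma_e(z,r))^2\,dr .$$
Since $|\sigma_e(z,r)|\le3\varepsilon+2L|z-z_0|/r$ and $3\varepsilon=\beta/2$, we have
$$\vartheta(\sigma_e(z,r))=0\qquad\text{for }r>K|z-z_0|,\quad K=4L/\beta .\tag{2.2}$$
Thus $J_g(z,\cdot)$ is finite, continuous, nonnegative and nonincreasing. The equation
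$$t=J_g(z,t)\tag{2.3}$$
therefore has a unique root $t_g(z)\ge0$. Put $\Delta_g=24NL\eta^{-1}t_g$.

**THEOREM 2.2.** *$\Delta_g$ is a locator on $X\times Y$ that vanishes at every centre of $g$. If $g$ is directionally differentiable at a centre $z_0$, then so is $\Delta_g$, and*
$$\Delta_g'(z_0,\cdot)=\Delta_{g'(z_0,\cdot)} .$$

*Proof.* The vanishing follows from (2.2).

To prove the Lipschitz property, let $t=t_g(z)<t'=t_g(z')$. Regard $\vartheta(\sigma_e(z',r))$ and $\vartheta(\sigma_e(z,r))$ as elements of $L^2(\mathcal E\times(t',\infty))$. The first has norm $\sqrt{t'}$, and the second has norm at most $\sqrt t$. Their difference is pointwise at most a constant times $|z-z'|/r$. Hence
$$\sqrt{t'}-\sqrt t\le C|z-z'|/\sqrt{t'},$$
and so $t'-t\le2C|z-z'|$.

Next we verify (1.2). Fix $z$ and $e\in\mathcal E$, and put $t=t_g(z)$ and $\chi(r)=R_g(z,re)$. The function $\chi$ is $2L$-Lipschitz, and $\chi(2r)-\chi(r)=r\sigma_e(z,r)$. By (2.3), the open set
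$$\{r>t:\ |\chi(2r)-\chi(r)|>2\beta r\}$$
has measure at most $t$. In particular it is empty if $t=0$. So for every $r>0$ there is $r'\in[r,r+3t]$ with $|\chi(2r')-\chi(r')|\le2\beta r'$. It follows that
$$|\chi(2r)-\chi(r)|\le2\beta r+24Lt .$$
Summing over $r=s/2,\dots,s/2^N$ and using $|\chi(s/2^N)|\le\beta s$, we get $|\chi(s)|\le3\beta s+24NLt$. Passing from $\mathcal E$ to an arbitrary direction costs another $\beta s$. Therefore
$$|R_g(z,u)|\le\eta|u|+\eta\Delta_g(z)\qquad\text{for all }z,u,$$
and Lemma 2.1 gives (1.2).

Finally, let $g_\lambda(z)=(g(z_0+\lambda z)-g(z_0))/\lambda$ and $g_0=g'(z_0,\cdot)$. All these functions are $L$-Lipschitz and have the centre $0$. A change of variable shows that $t_{g_\lambda}(z)=t_g(z_0+\lambda z)/\lambda$. Put $t_0=t_{g_0}(z)$. Since $J_{g_\lambda}(z,\cdot)$ is nonincreasing,
$$|t_{g_\lambda}(z)-t_0|\le|J_{g_\lambda}(z,t_0)-J_{g_0}(z,t_0)| .$$
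The right side tends to $0$ with $\lambda$, by (2.2) and dominated convergence. ∎

The second construction turns a locator into a graph. Let $\Delta$ be a locator on $X\times Y$ and let $m=\dim Y$. If $\rho(x)>0$, put
$$b_\Delta(x)=\frac{\int_Y y\,\Delta(x,y)^{-m-2}\,dy}{\int_Y\Delta(x,y)^{-m-2}\,dy}.\tag{2.4}$$
If $\rho(x)=0$, let $b_\Delta(x)$ be the zero of $\Delta(x,\cdot)$.

**THEOREM 2.3.** *The map $b_\Delta$ is Lipschitz, and its graph contains all zeros of $\Delta$. If $\Delta$ is directionally differentiable at a zero $z_0=(x_0,y_0)$, then $\Delta'(z_0,\cdot)$ is a locator, $b_\Delta$ is directionally differentiable at $x_0$, and*
$$b_\Delta'(x_0,\cdot)=b_{\Delta'(z_0,\cdot)} .$$

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $\Delta$. Consider all $\Lambda$-Lipschitz functions $\delta$ on $Y$ with $|y-y'|\le\delta(y)+\delta(y')$. For such a function let $\rho$ be its minimum, $y^*$ a minimizer, and $b$ the point defined as above. If $\rho>0$, then (1.3) gives
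$$\int\delta^{-m-2}\ge C^{-1}\rho^{-2},\qquad\int|y-y^*|\,\delta^{-m-2}\le C\rho^{-1},\tag{2.5}$$
where constants depend only on $\Lambda$ and $m$. In all cases, therefore, $|b-y^*|\le C\rho$.

Let $\tilde\delta$ be a second such function, with $|\tilde\delta-\delta|\le a$. We claim that $|\tilde b-b|\le Ca$. If $\rho\le2a$, then $\tilde\rho\le\tilde\delta(y^*)\le3a$ and $|\tilde y^*-y^*|\le6a$, and the claim follows. If $\rho>2a$, then $|\tilde\delta/\delta-1|\le a/\rho<\frac12$. By (2.5),
$$|\tilde b-b|=\frac{\big|\int(y-b)(\tilde\delta^{-m-2}-\delta^{-m-2})\big|}{\int\tilde\delta^{-m-2}}\le C\,\frac a\rho\,\rho=Ca .$$
The claim shows that $b_\Delta$ is Lipschitz.

Moreover, pointwise convergence $\delta_j\to\delta$ within this class implies $b_j\to b$. If $\rho=0$, then $\delta_j(y^*)\to0$, so $\rho_j\to0$ and $y_j^*\to y^*$. If $\rho>0$, note that the convergence is locally uniform and that $\delta_j(y)\ge|y|-\delta_j(0)$. For large $j$, then, $\delta_j(y)$ exceeds a fixed positive multiple of $1+|y|$, and dominated convergence applies.

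The functions $\Delta_\lambda(z)=\Delta(z_0+\lambda z)/\lambda$ are $\Lambda$-Lipschitz locators converging to $\Delta'(z_0,\cdot)$. Since $b_{\Delta_\lambda}(v)=(b_\Delta(x_0+\lambda v)-y_0)/\lambda$, the last assertion follows. ∎

The graph obtained so far is known to be directionally differentiable only at the centres. A standard smoothing takes care of the other points.

**LEMMA 2.2.** *Let $\varphi$ be a Lipschitz map on a Euclidean space, and let $F$ be a nonempty closed set. There is a Lipschitz map $\tilde\varphi$, smooth off $F$, with $|\tilde\varphi-\varphi|\le\operatorname{dist}(\cdot,F)^2$.*

*Proof.* Take a locally finite smooth partition of unity $(\zeta_i)_{i\ge1}$ on the complement of $F$, with compact supports. Take mollifications $\varphi_i$ of $\varphi$ such that
$$\sup|\varphi_i-\varphi|\le\operatorname{dist}(\operatorname{supp}\zeta_i,F)^2,\qquad \sup|\varphi_i-\varphi|\cdot\sup|\nabla\zeta_i|\le2^{-i}.$$
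Put $\tilde\varphi=\sum\zeta_i\varphi_i$ off $F$ and $\tilde\varphi=\varphi$ on $F$. Since $\sum\nabla\zeta_i=0$, the derivative of $\tilde\varphi$ off $F$ is bounded by $\operatorname{Lip}\varphi+1$. Cutting a segment at its first and last points in $F$ gives the global Lipschitz estimate. ∎

*Remark 2.1.* Lemma 2.1 and Theorem 2.1 follow a familiar stratification argument: two nearby points cannot see almost the same blow-up unless it is almost invariant along the line joining them. Compare Del Nin [1]. On its own, that argument gives only Lipschitz surfaces.

## 3. DESCRIPTION OF THE SINGULAR SETS

**I.** We first check that the two constructions preserve d.c.h. functions.

**LEMMA 3.1.** *Fix a model and the data $L,\mathcal E,N,\vartheta$. If $g$ is $L$-Lipschitz, d.c.h., and has the centre $0$, then $\Delta_g$ is d.c.h. For these fixed data, $\|\Delta_g\|$ is bounded in terms of $\|g\|$.*

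*Proof.* By Lemma 1.1, the function
$$H_e(z,r)=\int_1^2g(z+r\tau e)\,\frac{d\tau}\tau-rh(e)$$
is d.c.h. For $r>0$ the integral equals $\int_r^{2r}g(z+se)\,ds/s$, so $\partial_rH_e=\sigma_e$.

Put $t^+=\max\{t,0\}$. By (2.2), Lemma 1.2 applies to $((z,t),r)\mapsto H_e(z,t^++r)$ with $\Theta=\vartheta^2$. It shows that $J_g(z,t^+)$ is d.c.h. in $(z,t)$. As $J_g(z,t^+)$ is nonincreasing in $t$, the function $|t-J_g(z,t^+)|$ is a d.c.h. locator on $\mathbb R^n\times\mathbb R$. It vanishes at $t=t_g(z)$, so $t_g$ is d.c.h. by Lemma 1.3. Each of these steps comes with the required bound. ∎

**LEMMA 3.2.** *If a locator $\Delta$ is d.c.h., then $b_\Delta$ is d.c.h., with norm bounded in terms of $\|\Delta\|$.*

*Proof.* All constants below are bounded in terms of $\|\Delta\|$. Take $c$ from Lemma 1.3, and put
$$r(x)=\Delta(x,c(x)),\qquad d_\tau(x)=\frac{\Delta(x,c(x)+r(x)\tau)}{1+|\tau|}\quad(\tau\in Y).$$
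The function $d_\tau$ is the composition of $\Delta$ with $x\mapsto(x,c(x)+r(x)\tau)/(1+|\tau|)$. Hence $\|r\|\le C$, and $\|d_\tau\|\le C$ uniformly in $\tau$.

The numerator of $d_\tau$ is at most $Cr(1+|\tau|)$. It is at least $\rho\ge r/C$, and by (1.2) it is at least $r|\tau|-r$. Enlarging $C$, we obtain
$$C^{-1}r\le d_\tau\le Cr .$$
By Lemma 1.1, 2), there is a d.c.h. function $\Psi$ on $\mathbb R^2$ with $\Psi(a,d)=a^{m+3}d^{-m-2}$ whenever $0<C^{-1}a\le d\le Ca$. By Lemma 1.1, 1) and 3), both
$$I_0=\int_Y\frac{\Psi(r,d_\tau)}{(1+|\tau|)^{m+2}}\,d\tau\qquad\text{and}\qquad I_1=\int_Y\frac{\tau\,\Psi(r,d_\tau)}{(1+|\tau|)^{m+2}}\,d\tau$$
are d.c.h., with bounded norms. They satisfy $C_1^{-1}r\le I_0\le C_1r$ and $|I_1|\le C_1r$.

Where $r>0$, the substitution $y=c+r\tau$ in (2.4) gives
$$b_\Delta=c+rI_1/I_0 .$$
Where $r=0$, we have $b_\Delta=c$. Now apply Lemma 1.1, 2) to the map $(a,i_0,i_1)\mapsto ai_1/i_0$ on the cone $\{C_1^{-1}a\le i_0\le C_1a,\ |i_1|\le C_1a\}$, and compose once more. ∎

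**II.** We come to the main theorem.

**THEOREM 3.1.** *Let $\mathcal X$ be one of the classes $D$, $Q$, $qC$. Let $0\le k<n$ and $E\subset G$. The following are equivalent.*

1) *$E=\Sigma_k(f)$ for some $f\in\mathcal X(G)$.*

2) *$E$ is an $F_\sigma$ set covered by countably many $\mathcal X$-surfaces of dimension $k$.*

3) *There is $f\in\mathcal X(\mathbb R^n)$ such that $\Sigma_k(f)=E$ and $f$ is differentiable at every point outside $E$.*

*Proof.* Clearly 3) implies 1).

Assume 1). By Theorem 2.1, $E$ is an $F_\sigma$ set, and it suffices to place each of the compact sets $P$ on an $\mathcal X$-surface. Let $g$ be the function attached to $P$, let $L\ge1$ be a Lipschitz constant of both $g$ and $h$, and put $\varphi=b_{\Delta_g}$. By Theorems 2.2 and 2.3, $\varphi:X\to Y$ is Lipschitz and its graph contains $P$. Moreover, for $z=(x,y)\in P$,
$$\varphi'(x,\cdot)=b_{\Delta_{f'(z,\cdot)}} .\tag{3.1}$$
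If $f\in Q(G)$, these maps are d.c.h. by Lemmas 3.1 and 3.2. If $f\in qC(G)$, the same lemmas bound their norms uniformly in $z\in P$.

Apply Lemma 2.2 to $\varphi$ and to the projection $F$ of $P$ onto $X$. On $F$, the values and directional derivatives do not change. Off $F$, the derivatives become linear and are uniformly bounded. So the graph of $\tilde\varphi$ is an $\mathcal X$-surface containing $P$. This proves 2).

Assume 2), with $E\neq\emptyset$. Then $E=\bigcup F_j$, where each $F_j$ is a nonempty closed subset of the graph of a map $\varphi_j:X_j\to Y_j=X_j^\perp$ of class $\mathcal X$. We may suppose that each point belongs to only finitely many $F_j$. To arrange this, replace each $F_j$, $j\ge2$, by the nonempty sets among
$$\{z\in F_j:\ 2^l\le\operatorname{dist}(z,F_1\cup\dots\cup F_{j-1})\le2^{l+1}\},\qquad l\in\mathbb Z .$$

Let $g_j$ be obtained by applying Lemma 2.2 to the function $|y-\varphi_j(x)|$ on $X_j\times Y_j$ and the set $F_j$. Then $g_j'(z,\cdot)$ is linear for $z\notin F_j$, while
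$$g_j'(z,(v,w))=|w-\varphi_j'(x,v)|\qquad\text{for }z=(x,y)\in F_j.\tag{3.2}$$
Thus $g_j\in\mathcal X(\mathbb R^n)$. Let $M_j\ge1$ bound $|g_j(0)|$, the Lipschitz constant of $g_j$, and, if $\mathcal X=qC$, all the norms $\|g_j'(z,\cdot)\|$. Put
$$\lambda_j=2^{-j}/M_j,\qquad f=\sum\lambda_jg_j .$$
The function $f$ is Lipschitz, and its directional derivatives may be computed term by term. At each point only finitely many of the derivatives $g_j'(z,\cdot)$ are nonlinear. Hence $f\in\mathcal X(\mathbb R^n)$, and $f$ is differentiable outside $E$.

Every $g_i'(z,\cdot)$ is linear or nonnegative. So for $z\in F_j$ and $0\ne w\in Y_j$,
$$f'(z,w)+f'(z,-w)\ge2\lambda_j|w|>0.\tag{3.3}$$
Therefore $V(f'(z,\cdot))\cap Y_j=\{0\}$, and $z\in\Sigma_k(f)$. This proves 3). ∎

**COROLLARY 3.1.** *Let $\Omega\subset\mathbb R^n$ be convex and compact, with nonempty interior $G$. A set $E\subset G$ is the set of interior points of non-differentiability of some $f\in qC^{(1)}_\Omega$ if and only if it is an $F_\sigma$ set covered by countably many $qC$-surfaces of dimension $n-1$.*

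*Proof.* Members of $qC^{(1)}_\Omega$ are Lipschitz [7, Theorem 2.3], so their restrictions to $G$ lie in $qC(G)$. Members of $qC(\mathbb R^n)$ restrict to members of $qC^{(1)}_\Omega$. ∎

*Remark 3.1.* The pattern for Theorem 3.1 is the convex case. Zajíček [9] proved that the singular sets of a convex function are covered by countably many surfaces given by differences of convex functions. Pavlica [5] completed this to an exact description in $\mathbb R^n$.

For $f\in D(\mathbb R^n)$, the set of non-differentiability was known to be $\sigma$-directionally porous [6], [10]. Luiro [4] showed that it is a countable union of tangential sets, that is, of sets tangent to a proper subspace at each of their points. Example 4.1 shows that these conditions are not sufficient, even for closed sets. We are not aware of an earlier covering by surfaces of class $D$, $Q$ or $qC$.

**III.** The same proof describes all the singular sets at once, together with the subspaces $V(f'(z,\cdot))$.

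**THEOREM 3.2.** *Let a subspace $V_z\subset\mathbb R^n$ be given for each $z\in G$. There is $f\in\mathcal X(G)$ with $V(f'(z,\cdot))=V_z$ for all $z$ if and only if there are countably many compact sets $F_j\subset G$ and $\mathcal X$-surfaces $\Gamma_j\supset F_j$ such that:*

1) *for $z\in F_j$, the tangent cone of $\Gamma_j$ at $z$ is invariant under translation by $V_z$;*

2) *every $z$ with $V_z\ne\mathbb R^n$ belongs to some $F_j$ with $\dim\Gamma_j=\dim V_z$.*

*Proof.* Given $f$, collect the sets $P$ and the surfaces constructed above for $k=0,\dots,n-1$. Then 2) holds. Translation by a vector of $V_z$ changes $f'(z,\cdot)$ only by a constant. It therefore preserves $\Delta_{f'(z,\cdot)}$, and hence the graph of (3.1). This is 1).

Conversely, treat each dimension separately to arrange, as before, that each point lies in only finitely many $F_j$. Form $f=\sum\lambda_jg_j$. By 1) and (3.2), $V_z\subset V(g_j'(z,\cdot))$ for all $j$, so $V_z\subset V(f'(z,\cdot))$. By 2) and (3.3), the dimensions agree. ∎

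## 4. COMPARISON OF THE THREE CLASSES

Denote by $\mathcal S_k(\mathcal X)$ the family of all sets $\Sigma_k(f)$ with $f\in\mathcal X(\mathbb R^n)$.

**THEOREM 4.1.** *Let $0\le k<n$. If $k\le1$, then $\mathcal S_k(qC)=\mathcal S_k(Q)=\mathcal S_k(D)$. If $k\ge2$, then*
$$\mathcal S_k(qC)\subsetneq\mathcal S_k(Q)\subsetneq\mathcal S_k(D).$$

*Proof.* A positively homogeneous function of one variable is convex or concave. So the three classes coincide on the line (compare [7, Proposition 4.1]), and the first assertion follows from Theorem 3.1.

Let $k\ge2$ and $X=\mathbb R^k\subset\mathbb R^n$. For $\theta\in C^1(\mathbb R)$ with $\theta^2+\theta'^2\le1$, the function
$$h_\theta(v)=|v|\,\theta(v_1/|v|)$$
is $1$-Lipschitz on $X$ and $C^1$ off the origin. Its derivative along the line $(t,1,0,\dots,0)$ is $a\theta(a)+(1-a^2)\theta'(a)$, where $a=t/\sqrt{1+t^2}$. If $h_\theta$ is d.c.h., this derivative has variation at most $2\|h_\theta\|$. Consequently:

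- $h_\theta$ is not d.c.h. if $\theta'$ has infinite variation on $[0,\frac12]$;
- for $\theta(a)=l^{-1}\sin la$, $l\ge1$, it is d.c.h. by Lemma 1.1, and its norm tends to infinity with $l$.

Take a dense sequence of distinct points $s_i\in X$ and functions $h_i$ of the form $h_\theta$. Put
$$\psi(s)=\sum_{i\ge1}2^{-i}\big(h_i(s-s_i)-h_i(-s_i)\big).\tag{4.1}$$
Then $\psi$ is $1$-Lipschitz and differentiable off $\{s_i\}$. The derivative $\psi'(s_i,\cdot)$ differs from $2^{-i}h_i$ by a linear function of norm at most $1$. Let $\Gamma$ be the graph of $\psi e$, where $e\perp X$ is a unit vector.

Suppose that $\Gamma$ is covered by countably many $Q$-surfaces of dimension $k$. By Baire's theorem, one of them contains a nonempty relatively open part of $\Gamma$. Let it be the graph of $\varphi:X'\to X'^\perp$. Writing $\pi$ for orthogonal projections, we have, for $s$ in an open set,
$$s+\psi(s)e=\tau(s)+\varphi(\tau(s)),\qquad\tau(s)=\pi_{X'}(s+\psi(s)e).$$
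This open set contains infinitely many $s_i$. Differentiating at such a point gives
$$v+\psi'(s_i,v)e=T(v)+\Phi(T(v)),\qquad T=\tau'(s_i,\cdot),\quad\Phi=\varphi'(\tau(s_i),\cdot).\tag{4.2}$$

The map $T$ is $2$-Lipschitz and has the d.c.h. left inverse $S(v')=\pi_X(v'+\Phi(v'))$. By invariance of domain and homogeneity, $T$ is onto, so $T=S^{-1}$. Hence $2|S(v')-v|$ is a d.c.h. locator on $X\times X'$, and it vanishes at $v'=T(v)$. By Lemma 1.3 and (4.2), $\psi'(s_i,\cdot)$ is d.c.h., with norm bounded in terms of $\|\Phi\|$.

Now choose the $h_i$ so that none is d.c.h. Theorem 3.1 then gives $\Gamma\in\mathcal S_k(D)\setminus\mathcal S_k(Q)$. If instead the $h_i$ are d.c.h. with $\|h_i\|\ge4^i$, it gives $\Gamma\in\mathcal S_k(Q)\setminus\mathcal S_k(qC)$. ∎

Thus, among Lipschitz q.d. functions, Ha's condition (1.1) restricts the set of non-differentiability precisely when $n\ge3$. On the line, the sets that occur are the countable ones. In the plane the answer is as follows.

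**COROLLARY 4.1.** *For each of the three classes, $E\subset\mathbb R^2$ is the set of non-differentiability of a function in $\mathcal X(\mathbb R^2)$ if and only if it is an $F_\sigma$ set covered by countably many rotated graphs of Lipschitz functions having both one-sided derivatives at every point.*

**EXAMPLE 4.1.** In (4.1), take $X=\mathbb R$ and $h_i(t)=t\sin\log|t|$, with $h_i(0)=0$. The graph $\Gamma$ of $\psi$ is a Lipschitz curve with a tangent line at all but countably many points. Over each $s_i$, however, it has a whole interval of tangent directions. A curve of class $D$ has only two tangent half-lines at each point, so it contains no arc of $\Gamma$. By Baire's theorem and Corollary 4.1, every $f\in D(\mathbb R^2)$ is differentiable at some point of $\Gamma$.

So in Corollary 4.1 one cannot allow even countably many exceptional points on the curves. Nor can one require the curves to be differentiable. The graph of a Lipschitz convex function with a dense set of corners is a set of non-differentiability, and none of its arcs lies on a differentiable graph.
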